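# Stable equilibria of nonlinear recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Static theories of recurrent neural networks compute correlations at one equilibrium, although the mean number of equilibria can be exponentially large in the number $N$ of neurons. We determine all the stable equilibria as $N\to\infty$. The couplings and the quenched inputs are independent Gaussians of fixed strengths. The activation function is continuous, sublinear and piecewise smooth, and its slope may have a suitably restricted power-law singularity at the origin. Away from transition points, with probability tending to one, the stable equilibria correspond one-to-one to the stable solutions of the scalar mean-field equation. Apart from a fixed number of saddles with one unstable direction, every other equilibrium has order $N$ unstable directions. In particular, there is no stable equilibrium when all mean-field solutions are beyond the chaos threshold. We also prove this for smooth odd sigmoidal networks without input. For the activation $\mathrm{sgn}(\phi)|\phi|^p$ with input, we find the critical coupling in closed form when $1/2<p<1$. When $0<p\le 1/2$ there is no stable equilibrium at any fixed positive coupling. The main tool is a superexponential concentration bound for the eigenvalues of a Gaussian matrix with a column variance profile.

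## 1 Introduction

Cross-correlations in a large random network are individually small, but together they set the dimension of its activity [2, 3]. Mato, Rigatuso and Torroba [1] computed their statistics for nonlinear networks whose input is slow enough to be treated as frozen. Their calculation assumes that the network settles into an equilibrium, and it drops the Jacobian that weights the solutions of the equilibrium equation. For sublinear activations the resulting formulas are finite at every coupling. This was interpreted as a removal of the instability of the linear network.

Dynamical mean-field theory predicts instead that this equilibrium gives way to chaos when its mean squared gain exceeds one [4, 5, 6]. Neither approach accounts for the other equilibria. Their mean number grows exponentially beyond the transition [7, 8, 9], and the calculation in [8] indicates that with strong input it does so even before the transition. A typical one is expected to be unstable. However, there are exponentially many chances for an exception, and a single stable exception would be an attractor. So it is not clear when a static theory describes a state in which the network can rest, or whether it describes all such states.

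In this paper we answer both questions for Gaussian networks at fixed, noncritical parameters, under the regularity assumptions of Sec. 2. With high probability, the stable equilibria are exactly those predicted by the stable solutions of the mean-field equation. There are no hidden stable states on either side of the transition. We also obtain the Jacobian spectrum of all extensively unstable equilibria simultaneously.

The difficulty is that an ordinary circular law, even with exponentially small failure probability, cannot control exponentially many equilibria. We prove that the eigenvalue distribution of the Jacobian deviates from its limit with probability smaller than $e^{-MN}$ for every $M$. The proof uses a negative moment of the characteristic polynomial at several distinct points.

The paper is organized as follows. Sec. 2 gives the model, the results and an exact integral representation. Sec. 3 proves the classification. Sec. 4 applies it to the activations of [1] and compares with earlier work, and Sec. 5 concludes. Appendices A and B contain the random matrix estimates, and Appendix C treats the network without input.

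## 2 Model and integral representation

We consider
$$\tau\dot\phi=-\phi+Wf(\phi)+\xi,\qquad W_{ij}\sim\mathcal N(0,\lambda^2/N),\qquad \xi_i\sim\mathcal N(0,D),\tag{2.1}$$
with all variables independent and $\lambda>0$. An *equilibrium* solves $\phi=Wf(\phi)+\xi$. Put $P(x)=\mathrm{diag}(f'(x_i))$. The *index* of an equilibrium is the number of eigenvalues of $WP(\phi)$ with real part greater than one. It is *stable* if all of them have real part less than one.

We make the following assumption.

**(F)** The function $f$ is continuous, is $C^1$ outside a finite set, and satisfies $f(x)=o(|x|)$ at infinity. Either $f'$ is bounded, in which case we put $\gamma=0$, or $f(0)=0$ and $|f'(x)|\le C(1+|x|^{-\gamma})$ for some $0<\gamma<1$.

Neither parity nor monotonicity is required. Constants $c,C>0$ do not depend on $N$ and may change from line to line.

### 2.1 Mean-field equation and main results

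Let $\langle\cdot\rangle_G$ denote the average over independent $\mathcal N(0,G)$ variables. The self-consistent equation of [1] is
$$G=D+\lambda^2\langle f^2\rangle_G.\tag{2.2}$$
To each solution we attach
$$\chi(G)=\lambda^2\langle f'^2\rangle_G\in[0,\infty],\qquad s(G)=\frac{\lambda^2}{G}\langle xff'\rangle_G .\tag{2.3}$$
Here $s$ is the derivative of the right side of (2.2). We call a solution *stable* if $\chi<1$ and $s<1$.

For a probability measure $\pi$ on $[0,\infty)$ and $r>0$, define
$$\theta_\pi(r)=\inf\Big\{\theta>0:\int\frac{g^2}{r^2+\theta g^2}\,d\pi(g)\le1\Big\}.\tag{2.4}$$
Let $\nu_\pi$ be the rotation-invariant probability measure on $\mathbb C$ with $\nu_\pi(|z|>r)=\theta_\pi(r)$. This is the Haagerup–Larsen law [10]. Both $\theta_\pi(r)$ and $\nu_\pi$ depend continuously on $\pi$ in the weak topology.

We write $\pi_x$ for the empirical law of the gains $\lambda|f'(x_i)|$. Spectral distributions are compared in the bounded Lipschitz distance.

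**Theorem 1.** *Let $D>0$ and assume (F). Suppose that no solution of (2.2) has $\chi=1$. If some solutions have $\chi<1$, suppose that each of these has $s\ne1$ and that $\gamma<1/2$. Then the solutions with $\chi<1$ form a finite list $G_1,\dots,G_n$, possibly empty. There is $c>0$ such that the following hold with probability tending to one.*

*(a) Exactly $n$ equilibria have index less than $cN$. They can be labelled $\phi^1,\dots,\phi^n$ so that the empirical law of the coordinates of $\phi^j$ converges in probability to $\mathcal N(0,G_j)$.*

*(b) The equilibrium $\phi^j$ is stable if $s(G_j)<1$. It has index one if $s(G_j)>1$.*

*(c) For any fixed $\delta>0$, at every other equilibrium $\phi$ the eigenvalue distribution of $WP(\phi)$ is within $\delta$ of $\nu_{\pi_\phi}$.*

*If $n=0$, the probability that (a) fails is at most $e^{-cN}$ for large $N$.*

The next result covers the original model of [4], with $f=\tanh$.

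**Theorem 2.** *Let $D=0$ and $\lambda>1$. Let $f$ be odd and $C^2$, with $f,f',f''$ bounded, $f'(0)=1$ and $|f(x)|\ge c_0\min(|x|,1)$ for some $c_0>0$. There is $c>0$ such that, with probability tending to one, every equilibrium has index at least $cN$.*

### 2.2 Equilibrium integral representation

Until Appendix C we take $D>0$. Put
$$\Xi_W(x)=x-Wf(x),\qquad J=I-WP(x),$$
$$\hat G(x)=D+\frac{\lambda^2}{N}|f(x)|^2,\qquad \hat s(x)=\frac{\lambda^2}{N\hat G(x)}\sum_i x_if(x_i)f'(x_i).$$
Let $\mathcal N_G(x)$ be the density of $\mathcal N(0,GI_N)$.

For fixed $W$, the critical values of $\Xi_W$ have measure zero. So does the image of the hyperplanes on which $\Xi_W$ is not $C^1$. Hence almost surely $J$ is defined and invertible at every equilibrium. The area formula gives the Kac–Rice representation
$$\mathbb E\sum_\phi\Psi(\phi,W)=\int dx\,\mathbb E\big[\Psi\,|\det J|\,\mathcal N_D(\Xi_W(x))\big]=\int dx\,\mathcal N_{\hat G(x)}(x)\,\mathbb E_x\big[\Psi\,|\det J|\big].\tag{2.5}$$
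Here $\mathbb E_x$ conditions on $Wf(x)+\xi=x$. Under this conditioning,
$$WP=X+ba^T,\qquad b=x,\qquad a=\frac{\lambda^2}{N\hat G}Pf(x),\tag{2.6}$$
where the rows of $X$ are independent centered Gaussians with a common covariance $\Sigma\preceq\lambda^2P^2/N$. Since the determinant is linear in each row,
$$\mathbb E_x\det J=1-a\cdot b=1-\hat s(x).\tag{2.7}$$

The map $x\mapsto y=x/\sqrt{\hat G(x)}$ has Jacobian $\hat G^{-N/2}(1-\hat s)$. Therefore, on any region where it is locally Lipschitz and injective,
$$\mathcal N_{\hat G(x)}(x)\,|1-\hat s(x)|\,dx=\mathcal N_1(y)\,dy.\tag{2.8}$$
Thus the equilibria, counted with the sign of $\det J$, are described exactly by Gaussian variables with a self-consistent variance. The work below lies in removing the sign.

## 3 Large $N$ solution

### 3.1 The spectrum at a fixed configuration

Let $P$ be any deterministic real diagonal matrix. Set $g_i=\lambda|P_{ii}|$, let $\pi_P$ be their empirical law, and put $\Lambda=\mathrm{diag}\sqrt{1+g_i^2}$. Define
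$$L_P(r,\theta)=\frac1{2N}\sum_i\log(r^2+\theta g_i^2)-\frac\theta2,\qquad L_P(r)=\max_{0\le\theta\le1}L_P(r,\theta).$$
The maximum is attained at $\theta_{\pi_P}(r)$. We also use the regularized determinant
$$\Delta_\eta(z)=\det\big((z-WP)^*(z-WP)+\eta^2\Lambda^2\big)^{1/2}\ge|\det(z-WP)|.$$
The following two results are proved in Appendix A.

**Lemma 3.** *(i) For $\eta\ge0$, $\ \mathbb E\Delta_\eta(1)^2\le(1+\eta)^{2N}\det\Lambda^2$.*

*(ii) Given $\delta>0$ and $R>1$, there are $\eta,c>0$ such that, for large $N$ and every $P$, with probability at least $1-e^{-cN^2}$,*
$$\Delta_\eta(z)\le e^{N(L_P(|z|)+\delta)}\qquad\text{for all }1/R\le|z|\le R.$$

**Theorem 4.** *Let $\mathcal K$ be a weakly compact set of probability measures on $[0,\infty)$ that does not contain $\delta_0$. Fix $\delta,M>0$. For large $N$ and every $P$ with $\pi_P\in\mathcal K$, the eigenvalue distribution of $WP$ is within $\delta$ of $\nu_{\pi_P}$ with probability at least $1-e^{-MN}$.*

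No bound on $\|P\|$ is needed. This is what allows singular activations.

### 3.2 Equilibria with extensively many unstable directions

The solutions of (2.2) form a nonempty compact set $\mathcal G$. The function $\chi$ is either continuous or identically infinite. Hence the parts $\mathcal G_-$ and $\mathcal G_+$ of $\mathcal G$, where $\chi<1$ and $\chi>1$, are both compact. Each point of $\mathcal G_-$ is isolated in $\mathcal G$ because $s\neq1$ there. This gives the finite list $G_1,\dots,G_n$.

Let $d_G(x)$ be the quadratic Wasserstein distance between the empirical law of the coordinates of $x$ and $\mathcal N(0,G)$. It is $N^{-1/2}$-Lipschitz in $x$. Put $d=\min_{G\in\mathcal G}d_G$, and abbreviate $\theta_x=\theta_{\pi_x}(1)$ and $L_x=L_{P(x)}(1)$. We fix a sufficiently small $\epsilon>0$ and define the disjoint windows
$$\mathcal W_j=\{d_{G_j}\le2\epsilon\}.$$

**A priori bounds.** Outside an event of probability $e^{-cN}$, we have $\|W\|\le3\lambda$ and $|\xi|^2\le2DN$. By sublinearity, all equilibria then lie in a ball $\mathcal B=\{|x|^2\le KN\}$, which we take large enough to contain the windows.

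Fix $q>1$ with $q\gamma<1$. Using $1\le e^{KN-|x|^2}$ on $\mathcal B$, we get
$$\int_{\mathcal B}(\det\Lambda)^q\,dx\le e^{CN}.\tag{3.1}$$
By (2.5), Lemma 3(i) and $\mathcal N_D\le e^{CN}$, the mean number of equilibria in $\mathcal B$ with $\det\Lambda>e^{K'N}$ is at most $e^{CN-(q-1)K'N}$. We fix $K'$ so that this is at most $e^{-N}$.

**A first-moment bound.** For $\mathcal A\subset\mathcal B$ define
$$I_\eta(\mathcal A)=\int_{\mathcal A}dx\,\mathbb E\big[\Delta_\eta(1)\,\mathcal N_D(\Xi_W(x))\big].$$
This bounds the mean number of equilibria in $\mathcal A$.

Split the expectation according to the event in Lemma 3(ii). Its complement contributes at most $e^{CN-cN^2}$, by Cauchy–Schwarz, Lemma 3(i) and (3.1). On the event itself, the contribution is at most $\int_{\mathcal A}e^{N(L_x+\delta)}\mathcal N_{\hat G(x)}(x)\,dx$.

On the bin $\mathcal B_G=\{\hat G\le G\le(1+1/N)\hat G\}$ we have $\mathcal N_{\hat G(x)}(x)\le e^{1/2}\mathcal N_G(x)$. The ball is covered by $O(N)$ such bins. Hence for every $\delta>0$ there is $\eta>0$ such that, for large $N$,
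$$I_\eta(\mathcal A)\le e^{2\delta N}\sup_G\big\langle e^{NL_x}\mathbf 1_{\mathcal A\cap\mathcal B_G}\big\rangle_G+e^{-N},\tag{3.2}$$
where $G$ ranges over a fixed compact subset of $(0,\infty)$.

Suppose that $x\in\mathcal B_G$ and $d_G(x)$ is small. Then $G$ nearly solves (2.2), so it is close to $\mathcal G$, and $d(x)<\epsilon$. Gaussian concentration of $d_G$ therefore gives, uniformly in $G$,
$$\big\langle\mathbf 1_{\{d\ge\epsilon\}\cap\mathcal B_G}\big\rangle_G\le e^{-c_\epsilon N}.\tag{3.3}$$

**Excluding small gains.** If $\theta_x\le\theta_0$, then $e^{NL_x}\le\prod_i(1+\theta_0g_i^2)^{1/2}$. For $\mathcal A=\mathcal B\cap\{d\ge\epsilon,\ \theta_x\le\theta_0\}$, Hölder's inequality bounds the average in (3.2) by
$$\big\langle(1+\theta_0\lambda^2f'^2)^{q/2}\big\rangle_G^{N/q}\;e^{-c_\epsilon(1-1/q)N}.$$
The one-neuron average tends to one as $\theta_0\to0$, uniformly in $G$. Choosing $\theta_0$ and $\delta$ small shows that $\mathcal A$ contains an equilibrium with probability at most $e^{-cN}$.

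Next, by compactness of $\mathcal G_+$ there is $\theta_1>0$ such that
$$\Big\langle\frac{\lambda^2f'^2}{1+\theta_1\lambda^2f'^2}\Big\rangle_G>1\qquad\text{for all }G\in\mathcal G_+.$$
The integrand is bounded and continuous almost everywhere. So for small $\epsilon$, the condition $d_G(x)\le\epsilon$ with $G\in\mathcal G_+$ implies $\theta_x\ge\theta_1$. We take $\theta_0\le\theta_1$.

Outside an event of probability $e^{-cN}$, every equilibrium $\phi$ not in a window therefore has $\pi_\phi$ in the compact set
$$\mathcal K=\Big\{\pi:\ \int\log(1+g^2)\,d\pi\le2K',\quad\theta_\pi(1)\ge\theta_0\Big\}.$$

**Control of all spectra.** Call $(x,W)$ *bad* if the eigenvalue distribution of $WP(x)$ is more than $\delta$ away from $\nu_{\pi_x}$. By (2.5), Cauchy–Schwarz, (3.1) and Theorem 4, the mean number of bad equilibria in $\mathcal B$ with $\pi_x\in\mathcal K$ is at most
$$e^{CN}\int_{\mathcal B\cap\{\pi_x\in\mathcal K\}}\det\Lambda\;\mathbb P(\mathrm{bad})^{1/2}\,dx\le e^{CN-MN/2}.\tag{3.4}$$
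Since $M$ is arbitrary, this is exponentially small.

For $\pi\in\mathcal K$, the measure $\nu_\pi$ has mass at least $\theta_0$ outside the unit disc. By rotation invariance it gives positive mass to $\{\mathrm{Re}\,z>1\}$, and by compactness this mass is bounded below on $\mathcal K$. Taking $\delta$ small, every equilibrium outside the windows has index at least $cN$.

This proves Theorem 1 when $n=0$. In general, it remains to show that each window contains exactly one equilibrium, with the stated stability.

### 3.3 The mean-field equilibria

Fix $G_*=G_j$, and write $\mathcal W=\mathcal W_j$, $d_*=d_{G_*}$, $s_*=s(G_*)$ and $\sigma=\mathrm{sgn}(1-s_*)$. Here $\gamma<1/2$, so $|ff'|\le C(1+|x|)$. In (2.6) we therefore have $|a||b|\le C$ on $\mathcal W$.

**Change of variables.** For small $\epsilon$, the quantities $\hat G$ and $\hat s$ are close to $G_*$ and $s_*$ on a slightly enlarged window. In particular $|1-\hat s|\ge c$ there. We have
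$$\frac{d}{dr}\frac{\hat G(rx)}{r^2}=\frac{2\hat G(rx)}{r^3}\big(\hat s(rx)-1\big).$$
Two points of $\mathcal W$ with the same $y=x/\sqrt{\hat G(x)}$ lie on a short radial segment. This derivative has a fixed sign along the segment, so the two points coincide. Hence (2.8) applies on $\mathcal W$.

Moreover, the image of $\{d_*\le\epsilon\}$ has Gaussian measure tending to one. Indeed, for a typical standard Gaussian $y$, the function $G\mapsto\hat G(\sqrt G\,y)-G$ changes sign across any fixed small interval around $G_*$, because $s_*\ne1$.

**Stability.** Let $\bar g(t)$ be the supremum of $\lambda|f'(\sqrt G\,t)|$ over the range of $G=\hat G$ on $\mathcal W$. By dominated convergence, $\bar\chi=\langle\bar g^2\rangle_1<1$ for small $\epsilon$. On the window,
$$\Sigma\preceq N^{-1}\mathrm{diag}\big(\bar g(y_i)^2\big).$$
Let $e_k$ denote the elementary symmetric polynomials. Lemma 6(i) in Appendix B and (2.8) give
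$$\int_{\mathcal W}\mathcal N_{\hat G}\;\mathbb E_x(\det J)^2\,dx\le C\sum_kk!\,\Big\langle e_k\big(\bar g(y_1)^2/N,\dots,\bar g(y_N)^2/N\big)\Big\rangle_1\le\frac{C}{1-\bar\chi}.\tag{3.5}$$

Call a point *exceptional* if $WP$ fails the conclusion of Theorem 1(b). For typical $y$ we have $N^{-1}\sum_i\bar g(y_i)^2\to\bar\chi$ and $N^{-1}\max_i\bar g(y_i)^2\to0$. By Lemma 6(ii), applied along subsequences on which $\hat s$ converges,
$$\int_{\mathcal W}\mathcal N_{\hat G}\;\mathbb P_x(\text{exceptional})\,dx\to0 .$$
With (3.5) and Cauchy–Schwarz, the mean number of exceptional equilibria in $\mathcal W$ tends to zero.

Every nonexceptional equilibrium has $\mathrm{sgn}\det J=\sigma$. By (2.7) and (2.8), the mean signed count in $\mathcal W$ has modulus at most one. Therefore
$$\mathbb E\,\#\{\text{equilibria in }\mathcal W\}\le1+o(1).\tag{3.6}$$

**Existence.** Let $\rho$ be the function of $d_*$ that equals one for $d_*\le\epsilon$, vanishes for $d_*\ge2\epsilon$, and is linear in between. Define
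$$\mathcal I(W,\xi)=\sum_\phi\rho(\phi)\,\mathrm{sgn}\det J(\phi).$$
By (2.7) and (2.8), $\mathbb E\,\mathcal I\to\sigma$. We show that $\mathcal I$ concentrates.

Put $\Gamma(W,x)=(W,\Xi_W(x))$. For a smooth compactly supported vector field $\psi$ in the variables $(W,\xi)$,
$$\int\mathcal I\,\mathrm{div}\,\psi=\int\rho\,(\mathrm{div}\,\psi)(\Gamma)\det\nabla\Gamma=-\int\nabla\rho\cdot\mathrm{adj}(\nabla\Gamma)\,\psi(\Gamma).$$
The first equality is the area formula. The second is Piola's identity when $f$ is smooth. It survives mollification of $f$, because every minor is affine in each $f'(x_i)$ and $f'$ is locally integrable.

Thus $\mathcal I$ has locally bounded variation. Its gradient is dominated by the image under $\Gamma$ of the density $(1+|f|^2)^{1/2}\|\mathrm{adj}\,J\|\,|\nabla\rho|$. We also have $\|\mathrm{adj}\,J\|\le\Delta_\eta(1)/\eta$. The Gaussian $L^1$ Poincaré inequality $\mathbb E|u-\mathbb Eu|\le\sqrt{\pi/2}\,\mathbb E|\nabla u|$ then gives
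$$\mathbb E|\mathcal I-\mathbb E\mathcal I|\le\eta^{-1}N^C\,I_\eta(\{\epsilon\le d_*\le2\epsilon\}).\tag{3.7}$$

Only variances with $\chi(G)\le1$ occur in (3.2) for this shell. Rounding the maximizing $N\theta$ up to an integer gives
$$\big\langle e^{2NL_x}\big\rangle_G\le e\sum_{k=0}^Ne^{-k}\Big(1+\frac{k\chi(G)}N\Big)^N\le e(N+1).$$
By Cauchy–Schwarz and (3.3), the right side of (3.7) is exponentially small once $\delta$ in (3.2) is small enough.

Hence $\mathcal I\to\sigma$ in probability, and $\mathcal W$ contains an equilibrium with probability tending to one. By (3.6) it contains exactly one. The argument applies to every smaller $\epsilon$, so the empirical law of this equilibrium converges to $\mathcal N(0,G_*)$. This completes the proof of Theorem 1. $\square$

## 4 Applications

The sublinear activations of [1] with continuous $f$ satisfy $xff'\le f^2$. Then $\langle f^2\rangle_G/G$ is nonincreasing, so (2.2) has a unique solution $G_0$, and $s(G_0)\le1-D/G_0<1$. Stability is decided by $\chi(G_0)$ alone.

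### 4.1 Power-law activations

Let $f(\phi)=\alpha\,\mathrm{sgn}(\phi)|\phi|^p$ with $\alpha>0$ and $0<p<1$. Assumption (F) holds with $\gamma=1-p$. With $m_p=2^p\Gamma(p+\frac12)/\sqrt\pi$, equation (2.2) reads
$$G_0=D+\alpha^2\lambda^2m_pG_0^p.$$
For $p\le1/2$ we have $\chi=\infty$. For $p>1/2$, the Gaussian moment recursion gives
$$\chi(G_0)=\frac{p^2}{2p-1}\Big(1-\frac D{G_0}\Big).$$
So $\chi<1$ exactly when $G_0<Dp^2/(1-p)^2$. Theorem 1 gives the following.

**Corollary 5.** *Fix $D,\lambda>0$. If $0<p\le1/2$, the probability that a stable equilibrium exists is exponentially small in $N$. If $1/2<p<1$, define*
$$\alpha^2\lambda_c^2=\frac{2p-1}{p^2m_p}\left(\frac{Dp^2}{(1-p)^2}\right)^{1-p}.$$
*With probability tending to one, there is exactly one stable equilibrium if $\lambda<\lambda_c$, and there is none if $\lambda>\lambda_c$.*

This does not conflict with the simulations at $p=1/2$ and $N\le200$ in [1]. For Gaussian currents, (2.4) gives $\log\theta(1)\sim-2\sqrt{2\pi G_0}/(\alpha\lambda)^2$ at weak coupling. Heuristically, then, a very large network is needed before unstable directions appear.

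### 4.2 Padé activations and strong coupling

The Padé activations $f(\phi)=\phi/\sqrt{1+\beta^2|\phi|^{2(1-p)}}$, with $\beta>0$ and $0\le p<1$, have bounded derivative, as does $\tanh$. For these, with probability tending to one, there is exactly one stable equilibrium if $\chi(G_0)<1$ and none if $\chi(G_0)>1$.

The second case always occurs at strong coupling. Let $f$ be odd, and let $\varrho(G)$ be the correlation coefficient between $x$ and $f(x)$ under $\mathcal N(0,G)$. Only odd Hermite polynomials occur in $f$, so $G\langle f'^2\rangle_G\ge(3-2\varrho^2)\langle f^2\rangle_G$. At a solution of (2.2) this gives
$$\chi(G)\ge\Big(1-\frac DG\Big)\big(3-2\varrho(G)^2\big).\tag{4.1}$$

Suppose that $f$ satisfies (F), and that $f(x)/x^p$ has a positive limit as $x\to+\infty$ for some $0\le p<1$. As $\lambda\to\infty$ all solutions $G$ diverge, and $\varrho(G)$ tends to a limit smaller than one. Hence for every sufficiently large fixed $\lambda$ there is, with high probability, no stable equilibrium. Sublinear growth keeps the correlations of [1] finite at strong coupling, but it does not provide a stable state to which they refer.

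### 4.3 Long-time dynamics

Suppose that $f$ is $C^1$, and that we are in the case $n=0$ of Theorem 1 or in the setting of Theorem 2. The equilibria are bounded and nondegenerate, hence finite in number. With probability tending to one, each of them has an unstable direction.

By the center-stable manifold theorem [11, Theorem III.7], the initial conditions attracted to any of them form a Lebesgue null set. So almost no trajectory of (2.1) converges. This statement holds for infinite time at a fixed large $N$.

### 4.4 Comparison to other works

The criterion $\chi<1$ is the standard prediction of mean-field theory [4, 5, 6]. The divergence of $\chi$ for exponents $p\le1/2$ was noted, for rectified power laws, in [5]. The new content of Theorems 1 and 2 is that they cover all equilibria of a typical network.

The closest work is [8], which uses a saddle-point calculation to obtain the mean distribution of equilibria. It derives the spectrum (2.4) at the typical ones, using [12], and takes this as an indication that all equilibria are unstable in the chaotic phase. Theorem 1 proves this conclusion, including for atypical equilibria. Touboul [9] established the exponential growth rate of the mean total number of equilibria for $D=0$. The function $L_P(1)$, and second-moment formulas related to those used here, appear in that work.

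For homogeneous isotropic Gaussian vector fields, equilibria were counted by index in [13]. There the Jacobian belongs to an ensemble with an explicit joint eigenvalue density, for which large deviation principles such as [14] are available. We know of no such description for $WP$, and Theorem 4 takes its place. Appendix B adapts the characteristic polynomial method of [15].

## 5 Conclusions

For Gaussian networks satisfying the hypotheses of Theorem 1, the scalar mean-field equation counts the stable equilibria exactly. There is also a gap in the index: with high probability, every equilibrium has either at most one unstable direction or order $N$ of them. This identifies the range of parameters in which the static theory of [1] concerns a stable state.

Several questions remain open. We have not treated the critical cases $\chi=1$ and $s=1$, non-Gaussian couplings, or the discontinuous activation $p=0$. We have not shown that the stable equilibria attract almost all initial conditions. Beyond the threshold, we exclude convergence to a point but not stable periodic orbits. Finally, for $p\le1/2$ it would be interesting to find the $N$-dependent coupling at which stability is lost.

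## Appendix A: Superexponential concentration of the spectrum

### A.1 Upper bound: proof of Lemma 3

Expand $\Delta_\eta^2$ by Cauchy–Binet, and expand each minor of $z-WP$ in minors of $W$. Distinct minors of $W$ are orthogonal in $L^2$, and a $k\times k$ minor has second moment $k!(\lambda^2/N)^k$. This gives
$$\mathbb E\Delta_\eta(z)^2=\sum_{I\cap I'=\emptyset}|z|^{2(N-|I|-|I'|)}\,|I|!\binom{|I|+|I'|}{|I|}\prod_{i\in I}\frac{g_i^2}{N}\prod_{i\in I'}\eta^2\Lambda_i^2.$$
The binomial coefficient times $\eta^{|I'|}$ is at most $(1+\eta)^N$. Part (i) then follows from $|I|!\le N^{|I|}$.

For (ii), write $|I|!=\int_0^\infty t^{|I|}e^{-t}dt$ and substitute $\theta=t/N+\eta$. For $|z|\ge1/R$ and $\eta\le1$,
$$\mathbb E\Delta_\eta(z)^2\le Ne^{2\eta N}\int_0^\infty e^{-N\theta}\prod_i(|z|^2+\eta+\theta g_i^2)\,d\theta\le CN\,e^{C\eta N}e^{2NL_P(|z|)}.\tag{A.1}$$
On $\theta\ge1$ we used that the integrand is at most $(\theta e^{1-\theta})^N$ times its value at $\theta=1$.

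The function $t\mapsto\log(t^2+\eta^2)$ is $1/\eta$-Lipschitz. Apply it to the singular values of $(z-WP)\Lambda^{-1}$. It follows that $\log\Delta_\eta^2$ is $1/\eta$-Lipschitz in the standardized entries of $W$, and $N/\eta$-Lipschitz in $z$. Choose $\eta$ small. Jensen's inequality, Gaussian concentration and a finite net in $z$ now prove (ii). $\square$

### A.2 Lower bound at several points

**Lemma A.** *Fix $r,\kappa>0$ and $0<\delta<1$. Fix distinct points $z_1,\dots,z_k$ of modulus $r$ in the open upper half-plane. Suppose that at least $\kappa N$ of the $g_i$ lie in $[\kappa,1/\kappa]$. Then for large $N$,*
$$\mathbb P\Big(\max_l|\det(z_l-WP)|\le e^{N(L_P(r)-\delta)}\Big)\le N^Ce^{-k\delta N},$$
*where $C$ does not depend on $N$ or $P$.*

*Proof.* Put $\eta=e^{-N^2}$ and $\theta=\max(\theta_{\pi_P}(r),\delta)$, so that $L_P(r,\theta)\ge L_P(r)-\delta/2$. We will prove
$$\mathbb E\prod_{l=1}^k\Delta_\eta(z_l)^{-2}\le N^Ce^{-2kNL_P(r,\theta)}.\tag{A.2}$$

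This suffices. The event $\|W\|>N$ has probability at most $e^{-cN^3}$. Off this event,
$$\Delta_\eta(z_l)^2\le|\det(z_l-WP)|^2+\eta^2(CN^2)^N\det\Lambda^2 .$$
The last term is at most $e^{2N(L_P(r)-\delta)}$ for large $N$, because $e^{2NL_P(r)}\ge c^N\det\Lambda^2$. Markov's inequality then gives the lemma.

*Gaussian representation.* Let $m=2k$. Let $Z$ be a real normal $m\times m$ matrix with the distinct eigenvalues $z_l,\bar z_l$. Integrating over real $N\times m$ matrices $V$,
$$\prod_l\Delta_\eta(z_l)^{-2}=(2\pi)^{-Nm/2}\int dV\,e^{-\frac12\|VZ-WPV\|_F^2-\frac{\eta^2}2\|\Lambda V\|_F^2}.$$
By Markov's inequality, at least half of this integral comes from $\eta^2\|\Lambda V\|_F^2\le2Nm$. We restrict to this region, at the cost of a factor two, and drop the $\eta$ term.

The rows of $WPV$ are independent with covariance $Q=\lambda^2V^TP^2V/N$. Put $S=(I+Q)^{-1}$. On our region, $e^{-3N^2}I\preceq S\preceq I$. The average of the integrand over $W$ is
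$$(\det S)^{N/2}\exp\big(-\tfrac12\mathrm{tr}\,VZSZ^TV^T\big).$$
Since $\mathrm{tr}\,SQ\le m$, this is at most
$$e^{\theta Nm/2}(\det S)^{N/2}\exp\Big(-\frac12\sum_iV_i\big(ZSZ^T+\theta g_i^2S\big)V_i^T\Big),\tag{A.3}$$
where $V_i$ is the $i$th row of $V$.

*Contribution of one cell.* Consider the $V$ for which $e^{-1/N}S_0\preceq S\preceq e^{1/N}S_0$, for a fixed $S_0$. Replace $S$ by $S_0$ using these inequalities, and integrate (A.3) over all $V$. With $Y=S_0^{-1/2}ZS_0^{1/2}$, this cell contributes at most
$$Ce^{\theta Nm/2}\prod_i\det\big(YY^T+\theta g_i^2\big)^{-1/2}.\tag{A.4}$$
We have $\det YY^T=r^{2m}$. Minkowski's determinant inequality gives
$$\det(YY^T+\theta g_i^2)\ge(r^2+\theta g_i^2)^m .$$
For the indices with $g_i\in[\kappa,1/\kappa]$, the left side is also at least $c\|Y\|^2(r^2+\theta g_i^2)^m$. So (A.4) is at most
$$Ce^{-mNL_P(r,\theta)}\min\big\{1,(c\|Y\|)^{-\kappa N}\big\}.\tag{A.5}$$

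*Number of cells.* This is where distinctness of the points is used. Work in a unitary eigenbasis of $Z$, and suppose that $\|S^{-1/2}ZS^{1/2}\|\le R$ with $R\ge1$. Each coordinate projector $E_l$ is a fixed polynomial in $Z$ of degree less than $m$. Hence
$$S_{ll}(S^{-1})_{ll}=\|S^{-1/2}E_lS^{1/2}\|^2\le CR^{2m}.$$
The matrix obtained by normalizing $S$ to unit diagonal therefore has smallest eigenvalue at least $cR^{-2m}$.

Discretize its entries, and the numbers $\log S_{ll}\in[-3N^2,0]$, with mesh $c/(NR^{2m})$. This shows that each dyadic layer of $\|S^{-1/2}ZS^{1/2}\|$ is covered by $(NR)^C$ cells with centers in that layer. Summing (A.5) over cells and layers proves (A.2). $\square$

### A.3 Proof of Theorem 4

Suppose that the theorem fails. Then there is a sequence of matrices $P$, with $\pi_P\to\pi\ne\delta_0$, for which the eigenvalue distribution is more than $\delta/2$ away from $\nu_\pi$ with probability greater than $e^{-MN}$. Define
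$$u_N(z)=\frac1N\log\frac{|\det(z-WP)|}{\det\Lambda},\qquad \ell(z)=\frac12\sup_{0<\theta\le1}\Big[\int\log\frac{|z|^2+\theta g^2}{1+g^2}\,d\pi-\theta\Big].$$
Restricting to $\theta\ge\theta'$ changes the supremum by at most $\theta'$, and then the integrand is bounded and continuous. It follows that $L_P(|z|)-N^{-1}\log\det\Lambda\to\ell(z)$ locally uniformly on $\mathbb C\setminus\{0\}$, and that $\ell$ is continuous there.

Fix a countable base of closed discs in $\mathbb C\setminus\{0\}$. For each $j$, consider the two conditions:

1. $u_N\le\ell+1/j$ on $1/j\le|z|\le j$.
2. $\sup_B(u_N-\ell)\ge-1/j$ for each of the first $j$ discs $B$.

The first fails with probability at most $e^{-cN^2}$, by Lemma 3. For the second, apply Lemma A with $k$ as large as we like, placing the points on a nonreal arc in $B$. Arcs in the lower half-plane are handled by conjugation. So for large $N$ both conditions hold outside probability $e^{-MN}/2$.

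We can therefore choose $N_j\to\infty$, and matrices that satisfy both conditions at level $j$, whose spectra stay $\delta/2$ away from $\nu_\pi$.

The functions $u_{N_j}$ are subharmonic. They are locally bounded above on $\mathbb C$ by the maximum principle, and they do not tend to $-\infty$ locally uniformly. By [16, Theorem 4.1.9], a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. The same theorem gives $\limsup_j\sup_B(u_{N_j}-\ell)\le\sup_B(u-\ell)$ for each disc $B$.

Condition 1 gives $u\le\ell$. Condition 2 and upper semicontinuity give $u\ge\ell$. Thus $u=\ell$ off the origin.

Differentiating at the maximizer gives $r\,\partial_r\ell=1-\theta_\pi(r)$, so the Riesz measure of $u$ is $\nu_\pi$. The Riesz measure of $u_{N_j}$ is the eigenvalue distribution, which therefore converges to $\nu_\pi$. This is a contradiction. $\square$

## Appendix B: The spectrum in the stable phase

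**Lemma 6.** *Let $X$ have independent $\mathcal N(0,\Sigma)$ rows, and let $a,b\in\mathbb R^N$ be deterministic. Put $A=X+ba^T$ and $h(u)=\det(I-uA)$.*

*(i) With $e_k(\Sigma)$ evaluated at the eigenvalues of $\Sigma$,*
$$\mathbb E|h(u)|^2\le(1+|u||a||b|)^2\sum_kk!\,|u|^{2k}e_k(\Sigma).$$

*(ii) Suppose that $\mathrm{tr}\,\Sigma\le\chi_1$ for a fixed $\chi_1\in(0,1)$, that $\|\Sigma\|\to0$, that $|a||b|$ is bounded, and that $a\cdot b\to s\ne1$. Then with probability tending to one, $A$ has no eigenvalue with real part at least one if $s<1$. If $s>1$ it has exactly one, which is real and greater than one.*

*Proof.* By an orthogonal conjugation we may take $\Sigma$ diagonal. Put $M=I-uba^T$. Orthogonality of the minors of $X$ and Cauchy–Binet give
$$\mathbb E|h(u)|^2=\sum_I|I|!\,|u|^{2|I|}\prod_{i\in I}\Sigma_{ii}\;\det(M^*M)_{I^c,I^c}.$$
At most one eigenvalue of $M^*M$ exceeds one. By interlacing, each principal minor is at most $(1+|u||a||b|)^2$. This proves (i).

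Since $k!\,e_k(\Sigma)\le\chi_1^k$, the functions $h$ form a tight family of analytic functions on the disc $|u|<\chi_1^{-1/2}$. We identify their limits from the traces of $A$.

By Wick's formula, $\mathbb E(\mathrm{tr}X^k)^2$ is a sum over pairings of products of factors $\mathrm{tr}\,\Sigma^d$, with $d\ge1$ and total degree $k$. Factors with $d\ge2$ tend to zero. The pairings with all $d=1$ are those that commute with the simultaneous cyclic shift of the two traces. There are $k$ that exchange the traces, and one more if $k$ is even. Hence
$$\limsup\,\mathbb E(\mathrm{tr}X^k)^2\le(k+1)\chi_1^k .$$

For $j\ge1$, every Wick term of $\mathbb E(a^TX^jb)^2$ has a factor $\Sigma$ attached to $b$. This expectation is therefore at most $C_j|a|^2|b|^2\|\Sigma\|$, which tends to zero. It follows that $\mathrm{tr}A^k=\mathrm{tr}X^k+s^k+o(1)$ in probability.

The Taylor coefficients of $h$ are polynomials in these traces. So every subsequential limit in law of $h$ has the form
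$$(1-su)\exp\Big(-\sum_{k\ge1}t_k\,u^k/k\Big),\qquad\mathbb Et_k^2\le(k+1)\chi_1^k .$$
The series converges almost surely throughout the disc, so the only possible zero there is a simple zero at $1/s$.

Eigenvalues of $A$ with real part at least one correspond to zeros of $h$ in $|u-\frac12|\le\frac12$. The point $1/s$ lies in the interior of this set if $s>1$. There is no zero in this set if $s<1$. Hurwitz's theorem completes the proof. $\square$

## Appendix C: The network without input

We prove Theorem 2. Regard $G=0$ as a solution of (2.2), with $\chi(0)=\lambda^2>1$. A positive solution has $\chi>1$ by (4.1), since $f$ is not linear. Thus $\mathcal G=\mathcal G_+$.

**The origin.** The origin has index at least $cN$ by Theorem 4 with $P=I$. A nonzero equilibrium with $|x|\le e^{-N}$ would force $\sigma_{\min}(I-W)\le C\|W\|e^{-N}$. This event has vanishing probability [17].

It remains to consider $x\in\mathcal B$ with $|x|\ge e^{-N}$. For such $x$, the lower bound on $|f|$ gives $|x|\le C\sqrt N\,|f(x)|$.

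**Kac–Rice formula.** Away from the origin, the last expression in (2.5) remains valid, and equilibria are almost surely nondegenerate. This follows from [18, Theorems 6.2 and 6.4 and Proposition 6.5], whose hypotheses are checked for this field in [9, Proposition 8]. Write $f=f(x)$ and $\Pi=I-ff^T/|f|^2$. The conditional law is
$$W=\tilde W\Pi+xf^T/|f|^2,\tag{C.1}$$
where $\tilde W$ is unconditioned.

Lemma 6(i) and the integral estimate in (A.1) give
$$\mathbb E_x(\det J)^2\le N^Ce^{2NL_x}.$$
The range of $\hat G$ is covered by $O(N^2)$ bins, and (3.3) holds uniformly down to $G=0$. So the exclusion of small gains in Sec. 3.2 is unchanged. The final step (3.4) also carries over, provided that Theorem 4 holds under (C.1), uniformly in $x$. We check its two ingredients, using that $P$ is now bounded.

**Upper bound.** The matrix $W-\tilde W$ has rank at most one, and its norm is at most $\|\tilde W\|+C\sqrt N$. This perturbation multiplies $\Delta_\eta$ by at most $1+C\|W-\tilde W\|/\eta$. Hence Lemma 3(ii) still holds.

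**Lower bound.** Repeat the proof of Lemma A with $Q=\lambda^2V^TP\Pi PV/N$. In the variable $U=VS_0^{1/2}$, the Gaussian integral for one cell now has the quadratic form
$$\mathcal Q(U)=\|E\|_F^2+\theta\lambda^2\|\Pi PU\|_F^2,$$
where
$$E=UY-\frac{x}{|f|}\,\beta,\qquad\beta=\frac{f^TPU}{|f|}.$$
The form in (A.4) was $\mathcal Q_0(U)=\|UY\|_F^2+\theta\lambda^2\|PU\|_F^2$. The two forms agree on the subspace $\beta=0$, which has codimension at most $m$. Taking Schur complements gives
$$\det\mathcal Q\ge\det\mathcal Q_0\cdot\min\big\{1,\lambda_{\min}(\mathcal Q)/\lambda_{\max}(\mathcal Q_0)\big\}^m,\qquad\lambda_{\max}(\mathcal Q_0)\le C\|Y\|^2.$$

To bound $\lambda_{\min}(\mathcal Q)$, multiply the definition of $E$ on the left by $f^TP/|f|$. This gives
$$\beta\,(Y-\hat s)=f^TPE/|f|,$$
where $\hat s=f^TPx/|f|^2$ is real. The eigenvalues of $Y$ are fixed, distinct and nonreal, and its spectral projectors are fixed polynomials in $Y$. Hence $\|(Y-t)^{-1}\|\le C\|Y\|^{m}$ for all real $t$. Using this at $t=\hat s$ and at $t=0$, we obtain
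$$|\beta|\le C\|Y\|^m\|E\|_F,\qquad\|U\|_F\le C\sqrt N\,\|Y\|^{2m}\|E\|_F.$$

The bound (A.5) therefore changes by a factor at most $(N(1+\|Y\|))^C$, which the sum over cells absorbs. So Lemma A holds under (C.1), and with it Theorem 4. This proves Theorem 2. $\square$
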